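\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GC}{\mathcal{G}_{\mathcal{C}}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\oL}{\overline{L}}
\newcommand{\oR}{\overline{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{Whole Neighbourhood Operations and the Minor Ordering:
Where Backward Search Is Effective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the universally quantified graph rewrite rules of Delzanno and
St\"uckrath under the minor ordering, that is, in a lossy semantics where nodes
and edges may disappear and edges may be contracted. Every backward step then
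has a finite result. We determine the minor-closed classes of network
topologies on which this result can be computed. For rules whose quantified
patterns are connected to the fixed part of the left-hand side, they are
exactly the classes that omit some apex graph. For arbitrary rules they are
exactly the classes that omit some planar graph. In both cases lossy
coverability is decidable on these classes. On every other minor-closed class
it is undecidable for a fixed system with edges of arity at most three and a
single quantified rule, which is applied at most once.
\end{abstract}

\section{Introduction}

Distributed algorithms often let a process inspect and update all of its
connections in one step. Delzanno and St\"uckrath \cite{DS} model such steps by
universally quantified graph transformation systems (UGTS), in which a rule is
extended by as many copies of given patterns as it takes to exhaust the
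neighbourhood of a node. They verify these systems by a backward search for the
subgraph ordering. Termination is guaranteed only under a bound on the length
of paths, which excludes rings and grids of unbounded size. The minor ordering
is the obvious remedy. It is a well-quasi-order on all graphs, and for ordinary
rules with edge contraction it yields a decision procedure \cite{JK,KS14}. The
conclusions of \cite{DS} expect the approach to be compatible with this
ordering, but leave the matter uninvestigated.

We ask \emph{on which network topologies a backward step of a UGTS can be
computed for the minor ordering}. The set of minimal predecessors is always
finite, so the only issue is whether it can be found. We answer the question
for every minor-closed class of topologies. Call a rule \emph{local} if its
patterns are connected to the fixed part of its left-hand side, as in all
examples of \cite{DS}. For local rules the backward step is computable if and
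only if the class omits some apex graph, i.e.\ some graph that can be made
planar by removing at most one node. This covers planar networks and networks
on any fixed surface. For arbitrary rules the step is computable if and only if
the class omits some planar graph.

In particular, the backward search does not extend to the minor ordering on all
graphs, and no other algorithm can replace it. We construct a fixed local UGTS
whose lossy semantics is a well-structured transition system \cite{ACJT,FS}
with a decidable ordering and finite, computable sets of successors, but whose
coverability problem is undecidable. For the subgraph ordering, the number of
pattern copies needed in a backward step is at most the size of the target
graph \cite[Proposition~1]{DS}. For our quantified rule and the minor ordering
it has no computable bound.

The main difficulty is to build a simulation that is sound under arbitrary
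contractions. We let the final graph demand four disjoint paths, and arrange
that any gap in the simulation leaves a separator of three nodes. Planarity
then forces the paths to trace a solution of a correspondence problem. The
results we use are listed in Appendix~\ref{app:facts}, and the proofs of the
lemmas are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

We use the formalism of \cite{DS} and describe its pushouts explicitly.

\paragraph{Hypergraph}
Each system has a finite set of labels, each with an arity. A \emph{graph} $G$
has finite sets $V_G$ of nodes and $E_G$ of labelled edges. An edge $e$ is
attached to a sequence of nodes whose length is the arity of its label. The
pair $(e,i)$ is an \emph{incidence} at the $i$-th of these nodes. A
\emph{partial morphism} $G\pto H$ is a partial map on nodes and edges that
preserves labels and attachments and is defined on the nodes of every edge in
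its domain.

The \emph{topology} of $G$ is the simple graph on $V_G$ in which distinct nodes
are adjacent if they share an edge. Paths, distances, connectivity, planarity
and treewidth refer to the topology. For a class $\cC$ of simple graphs, $\GC$
is the set of graphs whose topology is in $\cC$.

\paragraph{Minor}
To \emph{contract} an edge is to delete it and merge its nodes according to an
arbitrary partition. We write $H\preceq G$ if $H$ arises from $G$ by deleting
nodes and edges and contracting edges \cite{JK,KS14}. Equivalently, there is a
\emph{model} of $H$ in $G$. It consists of a label-preserving injection
$\iota\colon E_H\to E_G$ and pairwise disjoint nonempty \emph{branch sets}
$B(x)\subseteq V_G$ for $x\in V_H$ such that
\begin{itemize}
\item if $x$ is the $i$-th node of $e$, then the $i$-th node of $\iota(e)$ is
in $B(x)$, and
\item each $B(x)$ is connected by edges outside the image of $\iota$.
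\end{itemize}
For a set $\mathcal S$ of graphs, $\up\mathcal S$ is the set of graphs with a
minor in $\mathcal S$. Throughout, $\cC$ is a fixed minor-closed class of
simple graphs, so $\GC$ is closed under taking minors.

\paragraph{UGTS}
A \emph{rule} $\rho=(r,U)$ consists of a partial morphism $r\colon L\pto R$ and
a finite set $U$ of \emph{quantifications}. A quantification $u$ is a partial
morphism $r_u\colon L_u\pto R_u$ between graphs containing $L$. It is the
identity on $L$ and maps no element of its \emph{pattern} $L_u\setminus L$ into
$L$. Every pattern must have an edge incident to a node of $L$, and these nodes
of $L$ are called \emph{quantified}. The rule is \emph{ordinary} if
$U=\emptyset$. A UGTS is a finite set of rules.

An \emph{instantiation} $\gamma\colon\oL\pto\oR$ is given by a number of copies
of each $u$, and its \emph{length} is the total number of copies. The graph
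$\oL$ consists of $L$ and disjoint copies of the patterns. The graph $\oR$
consists of $R$ and the corresponding copies of $R_u\setminus L$, attached via
$r$. Edges that would be attached to a node deleted by $r$ are left out. The
morphism $\gamma$ acts as $r$ on $L$ and as $r_u$ on each copy of $u$.

A \emph{match} is a total injective morphism $\oL\to G$ that satisfies the
\emph{application condition}: all edges at the images of quantified nodes are
matched. The step $G\Rightarrow_\rho G'$ replaces the matched elements by
$\oR$. An unmatched edge is deleted if $\gamma$ deletes one of its nodes, and
is reattached via $\gamma$ otherwise.

\section{Universally Quantified Rules under the Minor Ordering}

We first illustrate why the argument for the subgraph ordering does not carry
over.

\begin{example}
Let a pattern consist of a node $x$ adjacent to the quantified node and to four
further nodes $a,a',b,b'$. Let the rule delete the quantified node and replace
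each $x$ by the edges $ab$ and $a'b'$. Form a chain of copies of the pattern by
joining the nodes $b,b'$ of each copy to the nodes $a,a'$ of the next. After
the step, two disjoint paths run through the chain, but only if every copy was
rewritten. A final graph with two nodes and suitable unary edges can demand
these paths. All copies are then needed, although none is visible in the final
graph. For the subgraph ordering, an invisible copy can always be dropped.
\end{example}

\begin{definition}[Local rules]
A rule is \emph{local} if, for each quantification $u$, every node of $L_u$ is
joined to a node of $L$ by a path in $L_u$. A UGTS is local if all its rules
are.
\end{definition}

\begin{definition}[Lossy coverability]
A graph $F$ is \emph{lossily coverable} from a graph $I$ \emph{over $\cC$} if
there is a sequence
\[
I\succeq G_1\Rightarrow G_1'\succeq G_2\Rightarrow\dots\Rightarrow G_m'\succeq F
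\]
with $m\ge0$ and $G_1,\dots,G_m\in\GC$.
\end{definition}

This is monotonic abstraction \cite{ADR} for the minor ordering. A negative
answer proves that no computation from $I$ that stays in $\GC$ reaches a graph
with minor $F$.

\begin{definition}[Pred-basis]
Let $\Pred_\rho(H)$ be the set of all $G\in\GC$ such that
$G\Rightarrow_\rho G'\succeq H$ for some $G'$. A \emph{pred-basis} for $\rho$
and $H$ is a finite set $\cW$ with $\up\cW=\up\Pred_\rho(H)$.
\end{definition}

A pred-basis always exists by Fact~\ref{f:wqo}. Our main result follows from
Propositions~\ref{p:positive} and~\ref{p:negative} below.

\begin{theorem}\label{t:main}
Let $\cC$ be a minor-closed class of simple graphs.
\begin{enumerate}
\item If $\cC$ omits some apex graph, then for local UGTS pred-bases are
computable and lossy coverability over $\cC$ is decidable. Otherwise both
statements fail for one fixed local UGTS.
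\item If $\cC$ omits some planar graph, then for all UGTS pred-bases are
computable and lossy coverability over $\cC$ is decidable. Otherwise both
statements fail for one fixed UGTS.
\end{enumerate}
In the positive cases the UGTS is part of the input. The two fixed systems have
labels of arity at most three and only one rule that is not ordinary.
\end{theorem}

\section{A Procedure for Lossy Coverability}

In this section we assume that $\cC$ omits a planar graph, or that $\cC$ omits
an apex graph and all rules are local. In place of the length of instantiations
we bound the treewidth of minimal predecessors.

\begin{lemma}\label{l:tw}
From $\rho$ and $H$ one can compute a number $k$ such that every
$\preceq$-minimal element of $\Pred_\rho(H)$ has treewidth at most $k$.
\end{lemma}

A pattern may fall into several pieces once $L$ is removed. A match can combine
occurrences of these pieces arbitrarily, so a single step can turn a star into
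a graph of large treewidth. We show that only the numbers of suitably annotated
occurrences matter. This gives the following lemma.

\begin{lemma}\label{l:search}
Given $\rho$, $H$, a number $k$ and a finite set $\cW$ of graphs, it is
decidable whether $\Pred_\rho(H)\setminus\up\cW$ contains a graph of treewidth
at most $k$.
\end{lemma}

\begin{procedure}[Backward Step]\label{proc:step}\mbox{}\\
\textit{Input:} A rule $\rho$ and a graph $H$.\\
\textit{Procedure:} Compute $k$ by Lemma~\ref{l:tw} and set $\cW=\emptyset$.
While the test of Lemma~\ref{l:search} succeeds, find a graph in
$\Pred_\rho(H)\setminus\up\cW$ by enumeration and add it to $\cW$.\\
\textit{Result:} The set $\cW$.
\end{procedure}

\begin{procedure}[Backward Search]\label{proc:search}\mbox{}\\
\textit{Input:} A UGTS and graphs $I$ and $F$.\\
\textit{Procedure:} Let $\cW_0=\{F\}$. Obtain $\cW_{i+1}$ by adding to $\cW_i$
the results of Procedure~\ref{proc:step} for all rules and all $H\in\cW_i$.
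Stop when $\cW_{i+1}\subseteq\up\cW_i$.\\
\textit{Result:} Whether $I\in\up\cW_i$.
\end{procedure}

\begin{proposition}\label{p:positive}
Suppose that $\cC$ omits a planar graph, or that it omits an apex graph and all
rules are local. Then Procedure~\ref{proc:step} computes a pred-basis and
Procedure~\ref{proc:search} decides lossy coverability over $\cC$.
\end{proposition}

\begin{proof}
An instantiation that matches $G$ has length at most $|E_G|$, so membership in
$\Pred_\rho(H)$ is decidable and the enumeration is effective. No graph added
to $\cW$ has an earlier one as a minor, so the loop terminates by
Fact~\ref{f:wqo}. At that point $\cW\subseteq\Pred_\rho(H)$, and $\up\cW$
contains all minimal elements of $\Pred_\rho(H)$ by Lemma~\ref{l:tw}. Hence
$\cW$ is a pred-basis.

By induction, $\up\cW_i$ is the set of graphs from which $F$ is lossily
coverable in at most $i$ steps. These sets increase with $i$, so they become
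stationary by Fact~\ref{f:wqo}. \qed
\end{proof}

\section{Undecidability}\label{s:undec}

We construct a system in a \emph{planar variant} and a \emph{local variant}.
Its ordinary rules guess a planar network, and its quantified rule $\rho$
checks the network in one step.

\subsection*{Balanced Words}
By Fact~\ref{f:pcp} there are an alphabet $\Sigma\ni1$, nonempty words
$\alpha,\beta$ and finitely many pairs of words $(\mu_i,\nu_i)$ such that
\[
D=\{n\mid \mu_{i_1}\cdots\mu_{i_j}=\alpha1^n\beta\,\nu_{i_1}\cdots\nu_{i_j}
\text{ for some } i_1,\dots,i_j\}
\]
is undecidable. We use letters $a_X^\sigma$ with $a\in\Sigma$,
$X\in\{\sA,\sB\}$ and $\sigma\in\{+,-\}$, and extend this notation to words
letter by letter. Let
\[
K_n=(\alpha1^n\beta)_\sB^+\cdot
\{(\mu_i)_\sA^+(\nu_i)_\sB^+\mid i\}^*\cdot
\{a_\sA^-a_\sB^-\mid a\in\Sigma\}^* .
\]
A word is \emph{balanced} if, for each $X$, the positions with subscript $X$
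can be partitioned into pairs carrying letters $a_X^+,a_X^-$, such that no two
of these pairs interleave. In $K_n$ all positive letters precede all negative
ones. A word of $K_n$ is therefore balanced exactly if, for each $X$, its
negative $X$-letters spell the reverse of its positive $X$-letters. Thus
\emph{$K_n$ contains a balanced word if and only if $n\in D$}.

Fix a nondeterministic finite automaton without $\varepsilon$-transitions, with
initial state $q_0$, a single final state $q_f\ne q_0$ and a \emph{counting
transition}, which is a loop reading $1_\sB^+$. Choose it so that, for every
$n$, the accepting runs that use the counting transition exactly $n$ times read
exactly the words of $K_n$.

\subsection*{Plugs and Cables}
A \emph{sort} is a state of the automaton or a symbol $a_X$. For a sort
$\kappa$ and a sign $\sigma$, a \emph{$\kappa^\sigma$-plug} has nodes
$h,b_0,\dots,b_{16}$ and seventeen ternary edges $(h,b_i,b_{i+1})$, with
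indices modulo $17$. The $i$-th edge has the label $(\kappa,\sigma,i)$. We call
$b_0$ the \emph{base} and $b_1,\dots,b_{16}$ the \emph{pins}. For
$j=1,\dots,4$, the pins $b_{4j-3},\dots,b_{4j}$ form \emph{lane}~$j$. The
topology of a plug is a wheel, so a lane has four nodes but only three
neighbours in its plug.

A \emph{$\kappa$-cable from $x$ to $y$} consists of a $\kappa^+$-plug with base
$x$, a $\kappa^-$-plug with base $y$, and sixteen binary edges, the
\emph{wires}, which join pins of equal index. Its \emph{ends} are $x$ and $y$.

We also use binary edges called \emph{links} and unary edges \textsf{grow},
\textsf{lay}, \textsf{token}, $S$, $T$ and $\#$. A \emph{jumper} between two
lanes consists of four binary edges that join their pins in order. There is a
control node $v$. A \emph{ticket for} a node $x$ is a binary edge from $v$ to
$x$ in the local variant, and a unary edge at $v$ in the planar variant. This
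is the only difference between the variants. Wires, links, jumper edges and
tickets each have their own label. Directions that we do not specify are fixed
arbitrarily.

\subsection*{The Quantified Rule}
The graph $L$ has a node $v$ with a \textsf{lay}-edge, nodes $z$ and $m_0$
joined by a link, and a $q_0^+$-plug and a $q_f^-$-plug, both with base $m_0$.
Lane~1 of the first plug is the \emph{start lane}, and lane~1 of the second is
the \emph{final lane}. The morphism $r$ deletes everything except the pins. It
attaches an $S$-edge to each pin of the start lane and a $T$-edge to each pin
of the final lane.

We call the patterns of $\rho$, and their copies, \emph{switches}. Each
quantification deletes all edges of its switch and all its nodes except the
pins, and creates jumpers as follows.
\begin{itemize}
\item For each transition from $q$ to $q'$ reading $a_X^\sigma$ there is a
\emph{letter switch}. It has nodes $p,m,o,t$ and links $pm$, $mo$, $pt$, $to$,
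$mz$. It has three plugs: the \emph{entry}, a $q^-$-plug with base $p$; the
\emph{exit}, a $(q')^+$-plug with base $o$; and the \emph{side}, an
$a_X^\sigma$-plug with base $t$. The jumpers join the following lanes.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
$\sigma=+$: & entry 1 -- side 1 & side 2 -- exit 1 & side 3 -- side 4\\
$\sigma=-$: & entry 1 -- side 3 & side 4 -- exit 1 & side 1 -- side 2
\end{tabular}
\end{center}
The switch of the counting transition also contains a \textsf{token} at $v$,
and its quantification creates a $\#$-edge at pin $b_1$ of the entry.
\item For all $a,c\in\Sigma$ there is a \emph{crossing switch}. It has a node
$x$, a ticket for $x$, and four plugs $a_\sA^+$, $a_\sA^-$, $c_\sB^+$,
$c_\sB^-$ with base $x$. For $j=1,\dots,4$, jumpers join lane $j$ of each
positive plug to lane $j$ of the negative plug of the same sort.
\end{itemize}
The quantified nodes are $v$ and $z$. In the local variant, $\rho$ is local.

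\subsection*{The Ordinary Rules}
The \emph{initial graph} $I_n$ consists of a $K_4$ made of links and a separate
node $v$ with a \textsf{grow}-edge and $n$ tokens. The \emph{final graph} $F_n$
has four nodes. Each carries an $S$-edge and a $T$-edge, and the first also
carries $n$ $\#$-edges. Every ordinary rule matches a node $v$ with the stated
unary edge, in addition to the elements it works on.
\begin{enumerate}
\item With \textsf{grow}: reverse a link.
\item With \textsf{grow}, for $3\le d\le9$ and $0<j<d$: match a wheel of links
with rim $y_0,\dots,y_{d-1}$ and delete its hub. Create two linked nodes, the
first linked to $y_0,\dots,y_j$ and the second to $y_j,\dots,y_{d-1},y_0$.
\item Replace \textsf{grow} by \textsf{lay}.
\item With \textsf{lay}: add a ticket for the source of a link.
\item With \textsf{lay}, for each sort $\kappa$: replace a link from $x$ to $y$
by a $\kappa$-cable from $x$ to $y$.
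\end{enumerate}

\begin{definition}[Cabled graph]
An \emph{$n$-cabled graph} arises from a planar graph of links, its
\emph{skeleton}, as follows. Some links that are not loops are replaced by
cables. A new node $v$ is added, with a \textsf{lay}-edge, $n$ tokens, and any
number of tickets for sources of edges of the skeleton.
\end{definition}

The skeleton is \emph{simple} if it has no loops and at most one link between
any two nodes.

\begin{lemma}\label{l:generate}
Consider the graphs obtainable from $I_n$ by the ordinary rules and by taking
minors.
\begin{enumerate}
\item Each of them that has a \textsf{lay}-edge is a minor of an $n$-cabled
graph.
\item Every $n$-cabled graph with a simple skeleton is obtainable. All graphs
on the way, including the last, can be chosen planar in the planar variant and
apex in the local variant.
\end{enumerate}
\end{lemma}

The next two lemmas show that $\rho$ tests for balanced words, whatever was
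deleted or contracted beforehand.

\begin{lemma}\label{l:complete}
If $K_n$ contains a balanced word, then there is an $n$-cabled graph $G$ with a
simple skeleton such that $G\Rightarrow_\rho G'\succeq F_n$ for some $G'$.
\end{lemma}

\begin{lemma}\label{l:sound}
Let $G$ be a minor of an $n$-cabled graph, and let
$G\Rightarrow_\rho G'\succeq F_n$. Then $K_n$ contains a balanced word whose
length is at most that of the instantiation used.
\end{lemma}

\begin{proposition}\label{p:negative}
Consider the planar variant with a class $\cC$ containing all planar graphs, or
the local variant with a class $\cC$ containing all apex graphs.
\begin{enumerate}
\item $F_n$ is lossily coverable from $I_n$ over $\cC$ if and only if $n\in D$.
\item There is no computable $f$ such that, for all $n$, every minimal element
of $\Pred_\rho(F_n)$ is rewritten to a graph with minor $F_n$ by an
instantiation of length at most $f(n)$.
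\item No algorithm computes a pred-basis for $\rho$ and $F_n$ from $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $n\in D$, apply Lemmas~\ref{l:complete} and~\ref{l:generate}(2).
Conversely, only $\rho$ creates $S$-edges, and no rule is applicable after
$\rho$. A sequence that covers $F_n$ therefore uses $\rho$ in its last step and
nowhere else. Lemmas~\ref{l:generate}(1) and~\ref{l:sound} give $n\in D$.

2. Let $f$ be such a function. If $n\in D$, the graph of Lemma~\ref{l:complete}
has a minor that is minimal in $\Pred_\rho(F_n)$. By Lemma~\ref{l:sound}, $K_n$
then contains a balanced word of length at most $f(n)$. Searching for such a
word would decide $D$.

3. Up to isomorphism, a pred-basis contains every minimal element of
$\Pred_\rho(F_n)$. The total number of edges in the basis would thus be a bound
as in part~2. \qed
\end{proof}

\subsection*{A Variant Without Ternary Edges}
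Ternary edges serve to keep the plugs planar. If the topology is unrestricted
they can be avoided, so the result also holds for labelled directed graphs with
the usual notion of contraction.

\begin{proposition}\label{p:binary}
If $\cC$ is the class of all simple graphs, the conclusions of
Proposition~\ref{p:negative} hold for a local UGTS whose labels have arity at
most two.
\end{proposition}

\section{Conclusions and Related Work}

We have determined the minor-closed classes on which the backward search of
\cite{DS} can be carried out for the minor ordering. The positive results need
no bound on paths. The price is a coarser abstraction: contraction can make
distant processes adjacent, so it is unsuited to properties such as mutual
exclusion between neighbours. The proof of Lemma~\ref{l:sound} never uses the
application condition. Undecidability is therefore caused by the simultaneous
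replacement of unboundedly many patterns. We leave open where the boundary of
Theorem~\ref{t:main} lies when all labels have arity at most two.

The closest earlier result is due to Joshi and K\"onig \cite{JK}. They decide
coverability on all graphs for ordinary rules with conflict-free matches and
edge contraction. K\"onig and St\"uckrath studied negative application
conditions in that setting \cite{KS12} and gave a framework for several
orderings \cite{KS14}. Balasubramanian and Schmidt \cite{BS} recently obtained
complexity bounds for graph transformation on graphs of bounded depth. To our
knowledge, effectiveness for quantified rules under the minor ordering has not
been settled before.

Procedure~\ref{proc:step} follows the scheme of Valk and Jantzen \cite{VJ}.
Computing excluded minors from a treewidth bound and a monadic second-order
definition is a known method, see \cite{AGK}. Lemma~\ref{l:search} adds the
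treatment of patterns with several pieces. Courcelle, Downey and Fellows
\cite{CDF} showed that excluded minors cannot be computed from a monadic
second-order definition alone. In Proposition~\ref{p:negative} there is no
formula to choose: the set is given by one fixed rule followed by a minor test.
The encoding of computations by two nested pairings of one word is classical,
see e.g.\ \cite{BB}.

\appendix

\section{Results Used in the Proofs}\label{app:facts}

\begin{fact}[\cite{RS20,RS23}, see \cite{JK,KS14}]\label{f:wqo}
For a finite set of labels, every infinite sequence of graphs contains
$G_i\preceq G_j$ with $i<j$. Every minor-closed class of simple graphs is
defined by finitely many excluded minors.
\end{fact}

\begin{fact}\label{f:tw}
If $\cC$ omits a planar graph, it has bounded treewidth \cite{RS5}. If $\cC$
omits an apex graph, there is a constant $c$ such that its connected members of
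radius $d$ have treewidth at most $cd$ (\cite{Epp,DH}, see
\cite[Corollary~6]{HW}).
\end{fact}

By CMSO we mean monadic second-order logic with quantifiers over sets of nodes
and edges and with modular counting. The following is Courcelle's
semi-linearity theorem.

\begin{fact}[see \cite{CE}]\label{f:parikh}
Given $k$ and a CMSO formula $\varphi(X_1,\dots,X_m)$, consider the vectors
$(|X_1|,\dots,|X_m|)$ of all satisfying assignments in graphs of treewidth at
most $k$. They form a semilinear set, a description of which can be computed.
\end{fact}

\begin{fact}[\cite{DvS}]\label{f:light}
Every $3$-connected simple planar graph other than $K_4$ has an edge whose ends
have degree sum at most $13$ and whose contraction leaves a $3$-connected
graph.
\end{fact}

\begin{fact}\label{f:pcp}
The data defining the set $D$ in Section~\ref{s:undec} can be chosen so that
$D$ is undecidable.
\end{fact}

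This is the standard reduction to the modified Post correspondence problem
\cite[Chapter~8]{HU}, applied to a fixed Turing machine whose acceptance of the
inputs $1^n$ is undecidable. Only the first pair depends on $n$. It has the
form $(\$,\,\$\alpha1^n\beta)$, and the leading separator cancels.

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{l:tw}}
If $\cC$ omits a planar graph, the claim is part of Fact~\ref{f:tw}. Otherwise
$\rho$ is local and $\cC$ omits an apex graph. Let $G$ be minimal in
$\Pred_\rho(H)$. Fix a step $G\Rightarrow_\rho G'$ and a model $(B,\iota)$ of
$H$ in $G'$.

Let $f$ be an unmatched edge without matched nodes, so that $f$ is also an edge
of $G'$. We claim that $f$ is in the image of $\iota$. If it is not, contract
$f$ in both $G$ and $G'$, merging those of its nodes that lie in a common
branch set. This does not affect the match or the edges at quantified nodes.
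So the contraction of $G$ is rewritten to the contraction of $G'$, which still
has the minor $H$. This contradicts the minimality of $G$.

Let $M$ consist of the images of the nodes of $L$ and the nodes of all such
edges $f$. By the claim, $|M|\le s$, where $s$ is $|V_L|$ plus the number of
incidences of $H$. Let $d$ bound the number of nodes of every $L_u$. By
locality, matched nodes have distance at most $d$ from $M$. Every other node is
isolated, lies in $M$, or is adjacent to a matched node. Thus $s$ balls of
radius $d+1$ cover all non-isolated nodes. A shortest path has at most $2d+3$
nodes in each ball, so every component of $G$ has radius at most $s(2d+3)$. By
Fact~\ref{f:tw} we can take $k=cs(2d+3)$. \qed

\subsection*{Proof of Lemma~\ref{l:search}}
We first replace the connectivity of branch sets by parity conditions. Let $J$
be the set of incidences of $H$, let $J_x$ be the set of those at the node $x$,
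and put $J_\bot=\emptyset$. Subsets of $J$ are added by symmetric difference.
An \emph{annotation} of a graph gives each node a \emph{colour} in
$V_H\cup\{\bot\}$ and each incidence a \emph{load}, which is a subset of $J$.
It may also give a node or an edge one \emph{name}, which is a node or an edge
of $H$, respectively. It is \emph{correct} if the following hold.
\begin{description}
\item[(A1)] For every edge $f$, each incidence of $f$ at a node of colour $x$
has a load contained in $J_x$. If $f$ has the name $e$, then it has the label
of $e$ and its $i$-th load is $\{(e,i)\}$. If $f$ has no name, its loads sum to
$\emptyset$.
\item[(A2)] A node named $x$ has colour $x$, and the loads at it sum to $J_x$.
At a node without a name they sum to $\emptyset$.
\item[(A3)] Every node and edge of $H$ is used exactly once as a name.
\end{description}

\begin{lemma}\label{l:annot}
$H\preceq G'$ if and only if $G'$ has a correct annotation.
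\end{lemma}

\begin{proof}
Given a model, colour $B(x)$ with $x$ and all remaining nodes with $\bot$. Give
one node of $B(x)$ the name $x$. Give $\iota(e)$ the name $e$ and the loads
prescribed by (A1), and let all other loads start empty. For each
$j=(e,i)\in J_x$, choose a path in $B(x)$ along unnamed edges from the $i$-th
node of $\iota(e)$ to the node named $x$. Add $\{j\}$ to the two incidences
used by each step of the path. The result is correct.

Conversely, let $\iota(e)$ be the edge named $e$. Consider the nodes of colour
$x$, two of them being adjacent if they share an unnamed edge. Let $B(x)$ be
the component of the node named $x$. For $j=(e,i)\in J_x$, the $i$-th node of
$\iota(e)$ has colour $x$. Let $Z$ be its component. Each unnamed edge has an
even number of loads containing $j$, and either all or none of them are at
nodes of $Z$. The named edges contribute exactly one such load, which is at a
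node of $Z$. Hence $j$ occurs an odd number of times at nodes of $Z$. By (A2),
$Z$ contains the node named $x$, so $Z=B(x)$. We have obtained a model. \qed
\end{proof}

The result $G'$ of a step $G\Rightarrow_\rho G'$ consists of $R$, the copies of
the $R_u\setminus L$, and the \emph{context}, which is formed by the unmatched
nodes and the surviving unmatched edges. Suppose $G'$ is annotated. The
\emph{inflow} of a matched node is the sum of the loads of the context
incidences that are attached to it in $G$. The \emph{type} of a copy of $u$
consists of $u$, the annotation of its part of $\oR$, and the inflows of the
nodes in its part of $\oL$. The \emph{base type} consists of the annotation of
$R$ and the inflows of the nodes of $L$. There are finitely many types and base
types. We treat each base type separately.

The \emph{pieces} of a pattern are the classes of the equivalence generated by
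incidence between its own nodes and edges. Consider the following data in $G$:
\begin{itemize}
\item an injective occurrence of $L$;
\item for each type $\theta$ and each piece of its pattern, a set of injective
occurrences of the piece, attached to the occurrence of $L$ as prescribed, with
all occurrences disjoint from each other and from that of $L$;
\item an annotation of the context.
\end{itemize}
The first two items determine which elements are matched and which are deleted,
so they determine the context. We impose these conditions.
\begin{enumerate}
\item For each type $\theta$, all pieces of its pattern have the same number
$n_\theta$ of occurrences.
\item The application condition holds, and every matched node has the inflow
stated in its type or in the base type.
\item (A1) and (A2) hold for the edges and nodes of the context. For a matched
node $y$, the colour of $\gamma(y)$ is read from its type or the base type.
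\item For every type with $n_\theta>0$, (A1) and (A2) hold for the part of
$\oR$ that it describes.
\item (A1) and (A2) hold for $R$, and (A3) holds.
\end{enumerate}
The sum of the loads at a node of $\oR$ consists of the loads inside $\oR$ and
the inflows of the preimages of that node. Condition~4 therefore depends only
on the type and the base type. In condition~5, the sums at nodes of $R$ depend
only on the base type and the parities of the $n_\theta$. For (A3), a name used
by $\theta$ is counted $n_\theta$ times.

A step with a correctly annotated result yields such data. Conversely, given
the data, condition~1 lets us group the occurrences of each type into
$n_\theta$ complete copies. Any grouping yields a match, and by conditions 2--5
its result is correctly annotated. By Lemma~\ref{l:annot}, the data exist for
some base type exactly if $G\Rightarrow_\rho G'\succeq H$ for some $G'$.

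We encode the occurrences by one set variable for each type and each element of
its pattern. The variable holds the images of that element. Since pieces are
connected and occurrences are disjoint, the valid encodings are characterized
as follows: the sets are pairwise disjoint and avoid the occurrence of $L$, and
each of their elements lies in exactly one occurrence that respects the sets.
This is a first-order property. Conditions 2--5 are expressible in CMSO, with
$n_\theta$ read off one of the sets for $\theta$. So are $G\notin\up\cW$ and,
by Fact~\ref{f:wqo}, $G\in\GC$. Condition~1 is a system of equations between
cardinalities. By Fact~\ref{f:parikh}, it remains to decide whether a given
semilinear set contains a solution of these equations, which is a question of
Presburger arithmetic. \qed

\subsection*{Proof of Lemma~\ref{l:generate}}
1. As long as \textsf{grow} is present, the graph consists of a planar graph of
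links and a separate node $v$ with \textsf{grow} and at most $n$ tokens. Only
rule~2 needs an argument. Remove the unmatched edges at the hub and embed the
rest in the plane. A wheel is $3$-connected, so its spokes leave the hub in the
cyclic order of the rim, up to reflection. The two new nodes and their links
can then be drawn in a small neighbourhood of the old hub and spokes.

After rule~3 the graph is thus a minor of an $n$-cabled graph $G^*$. Taking
minors preserves this property. If rule~4 or~5 is applied at a link $f$, apply
it also at $\iota(f)$ in $G^*$. The result is again $n$-cabled. The model
extends to the new elements, with singleton branch sets for new nodes, because
$\iota(f)$ was not used to connect a branch set.

2. We show by induction that rules 1 and~2 produce every simple plane
triangulation $\Delta$ with at least four nodes, in every orientation. For
$\Delta\ne K_4$ take an edge $xy$ as in Fact~\ref{f:light}. It lies in no
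separating triangle, since its contraction is $3$-connected. So $x$ and $y$
have exactly two common neighbours. The contraction is a smaller triangulation
in which the new node has degree $\deg x+\deg y-4\le9$. This node is the hub of
a wheel, and rule~2 recovers $\Delta$.

A simple skeleton is a subgraph of such a triangulation. Having obtained it, we
apply rule~3, add the tickets, and lay the cables. A cable with an extra edge
between its ends has the topology of a $17$-gonal prism with a hub in each of
the two large faces, which is planar. Hence replacing a link by a cable
preserves planarity, and all our graphs are planar after removing $v$. In the
planar variant $v$ has no neighbours. \qed

\subsection*{Proof of Lemma~\ref{l:complete}}
Take a balanced word of $K_n$ and an accepting run on it with $n$ counting
transitions. Let $\ell$ be its length. Start with $L$ and one letter switch for
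each step $i$ of the run, with nodes $p_i,m_i,o_i,t_i$. Place
$m_0,p_1,t_1,o_1,\dots,p_\ell,t_\ell,o_\ell$ on a circle in this order. Place
$m_1,\dots,m_\ell$ and $z$ outside the circle, so that all links are drawn on
or outside it without crossings.

Draw the chord $t_it_j$ for every pair $(i,j)$ of the two pairings. Chords with
the same subscript $X$ are disjoint. Each crossing point thus lies on one
$\sA$-chord and one $\sB$-chord, and we put the corresponding crossing switch
there. Direct each chord from its positive to its negative letter. Now add
wires between the plugs, so that each segment of a chord and each of the arcs
$m_0p_1$, $o_ip_{i+1}$ and $o_\ell m_0$ becomes a cable. This gives an
$n$-cabled graph $G$ with a simple skeleton.

The graph $G$ consists of the left-hand side of an instantiation together with
the wires. No wire touches $v$ or $z$, so $\rho$ is applicable. In the result,
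follow wires and jumpers from the start lane. At each letter switch they lead
from the entry along the chord, turn at its other end, return, and leave by the
exit. They finally reach the final lane. Wires and jumpers preserve the
position within a lane, so we obtain four disjoint paths. The first contains
pin $b_1$ of every entry and therefore meets all $n$ $\#$-edges. The four paths
are the branch sets of a model of $F_n$. \qed

\subsection*{Proof of Lemma~\ref{l:sound}}
Fix a model $(B,\iota)$ of $G$ in an $n$-cabled graph $G^*$, and identify $\oL$
with its image in $G$. The nodes of $G'$ are the pins of $\oL$ and the
unmatched nodes of $G$. Its edges are the unmatched edges among these nodes,
the jumpers, and the new unary edges. We use two observations.
\begin{description}
\item[(O1)] If $\iota$ maps two edges at a node $y$ into different cables, then
$B(y)$ contains an end of each of these cables. Indeed, a cable can be left
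only through its ends.
\item[(O2)] For $y\ne v$, the skeleton nodes in $B(y)$, if there are any, form
a connected set of the skeleton. Indeed, the control node of $G^*$ lies in
$B(v)$ because of the \textsf{lay}-edge, and a path through a cable can be
replaced by the corresponding edge of the skeleton.
\end{description}

A plug $P$ of $\oL$ \emph{sits on} a plug $P^*$ of $G^*$ of the same sort and
sign if the branch set of each node of $P$ contains the corresponding node of
$P^*$, and $\iota$ maps each edge of $P$ at a pin to the corresponding edge of
$P^*$.

\begin{lemma}\label{l:sit}
Every plug of $\oL$ sits on a plug of $G^*$.
\end{lemma}

\begin{proof}
Suppose that a cable $C$ contains the images of some but not all of the
seventeen edges. Going around the rim, we find two nodes $b_i$ at which exactly
one of the two incident edges is mapped into $C$. By (O1), their branch sets
and that of $h$ each contain an end of $C$. This is impossible, as $C$ has two
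ends. So all edges are mapped into one cable, where the labels determine their
images. \qed
\end{proof}

Distinct plugs sit on distinct plugs, because branch sets are disjoint. Two
plugs of $\oL$ are \emph{mates} if they sit on the two plugs of one cable.
Mates have the same sort and opposite signs. Their lanes of equal number are
also called mates.

\begin{lemma}\label{l:cut}
Let $\lambda$ be a lane of a plug $P$ of $\oL$.
\begin{enumerate}
\item If $P$ has a mate, every unmatched edge at a pin of $\lambda$ is a wire
to the mate of $\lambda$.
\item If $P$ has no mate, there are $Y,Q\subseteq V_G$ with $|Q|\le3$ and
$\lambda\subseteq Y\cup Q$, such that $Y$ contains no pin of $\oL$ outside
$\lambda$, and every unmatched edge at a node of $Y$ has all its nodes in
$Y\cup Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ sit on the plug $P^*$ of the cable $C$.

1. Let $y\in\lambda$ correspond to the pin $y^*$ of $P^*$. All neighbours of
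$y^*$ lie in branch sets of other nodes, so $B(y)=\{y^*\}$. The plug edges at
$y^*$ are images of matched edges. The only other edge at $y^*$ is its wire.

2. Let $Z$ be the set of the eight pins of $C$ in the two lanes with the same
number as $\lambda$. Let $Z'$ be the set of the three neighbours of this lane
within the plug of $C$ other than $P^*$. The edges of $P^*$ that meet $Z$ are
images of matched edges. They are therefore neither images of unmatched edges
nor available for connecting branch sets. Every other edge of $G^*$ that meets
$Z$ has all its nodes in $Z\cup Z'$. In particular, a branch set that meets $Z$
but not $Z'$ is contained in $Z$. Put
\[
Y=\{y\mid B(y)\subseteq Z\},\qquad Q=\{y\mid B(y)\cap Z'\ne\emptyset\}.
\]
Then $|Q|\le3$, and $Y\cup Q$ contains every node whose branch set meets
$Z\cup Z'$. This includes the pins of $\lambda$ and all nodes of unmatched
edges at $Y$. As $P$ has no mate, the branch set of every other pin of $\oL$
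contains a node outside $Z$. \qed
\end{proof}

Every lane of $\oL$ has at most one mate and at most one jumper, and the start
lane has no jumper. Begin at the start lane, and pass alternately to the mate
and along the jumper for as long as possible. This gives a sequence
$\lambda_0,\dots,\lambda_g$ of distinct lanes, the \emph{tour}.

\begin{lemma}\label{l:tour}
The tour ends in the final lane, and its pins carry at least $n$ $\#$-edges.
\end{lemma}

\begin{proof}
As $F_n\preceq G'$, there are four disjoint paths in $G'$ from the start lane
to the final lane.

Suppose $g$ is even, so that $\lambda_g$ has no mate. Take $Y$ and $Q$ for
$\lambda_g$ from Lemma~\ref{l:cut}(2), and let
$W=\lambda_0\cup\dots\cup\lambda_{g-1}\cup Y$. By Lemma~\ref{l:cut}, unmatched
edges at $W$ have all their nodes in $W\cup Q$. Jumper edges at $W$ stay in
$W\cup\lambda_g\subseteq W\cup Q$. The start lane lies in $W\cup Q$. The final
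lane is not on the tour, since it has no jumper whereas
$\lambda_1,\dots,\lambda_g$ all have one. It is therefore disjoint from $W$.
Hence each of the four paths meets $Q$, which contradicts $|Q|\le3$.

So $g$ is odd. By Lemma~\ref{l:cut}(1), no edge of $G'$ leaves
$\lambda_0\cup\dots\cup\lambda_g$. This set contains all nodes with an
$S$-edge, and so it contains all branch sets of a model of $F_n$. It thus
carries at least $n$ $\#$-edges and meets the final lane. Having no jumper, the
final lane must be $\lambda_g$. \qed
\end{proof}

\paragraph{The word.}
The \emph{track} of a letter switch starts at its side plug and passes to the
mate. As long as that mate belongs to a crossing switch, the track continues
from the other plug of the same sort in that switch. No plug is repeated. The
track either stops at a plug without a mate, or it is \emph{complete}, meaning
that it reaches the side plug of another letter switch. That plug has the same
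sort and the opposite sign, and the track of its switch is the same track
reversed. A crossing switch has only one pair of plugs for each subscript $X$.
So two tracks with the same subscript share no switch unless they are equal up
to reversal.

Suppose the tour enters a letter switch at lane~1 of its entry. It then follows
the track of the switch, in lane~1 if the letter is positive and in lane~3 if
it is negative. By Lemma~\ref{l:tour} the track is complete. The switch at the
other end has the opposite sign, so its jumper turns the tour into lane~2
or~4, respectively. The tour returns along the same track and leaves the first
switch by lane~1 of its exit. The mate of the exit is the entry of another
letter switch or the $q_f^-$-plug of $L$.

It follows that the tour enters distinct letter switches $s_1,\dots,s_\ell$
through their entries, and that their transitions form an accepting run. Let
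$w$ be the word it reads. At least $n$ of the $s_i$ belong to the counting
transition by Lemma~\ref{l:tour}, and at most $n$ do because $G$ has at most
$n$ tokens. Hence $w\in K_n$. Its length $\ell$ is at most that of the
instantiation. It remains to show that $w$ is balanced.

\paragraph{Planarity.}
Let $N$ be the simple graph on $z$, $m_0$, the nodes $p,m,o,t$ of all letter
switches and the nodes $x$ of all crossing switches. Two distinct nodes are
adjacent in $N$ if they are joined by a link of $\oL$ or are the bases of
mates. The branch set of each node of $N$ contains a skeleton node. For each
edge of $N$, an edge of the skeleton joins the two branch sets. By (O2), $N$ is
a minor of the topology of the skeleton, so it is planar. Tracks correspond to
paths in $N$. Writing $p_i,m_i,o_i,t_i$ for the nodes of $s_i$, the graph $N$
also contains the cycle
\[
m_0,\;p_1,m_1,o_1,\;\dots,\;p_\ell,m_\ell,o_\ell,\;m_0 .
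\]

Suppose that the track of $s_i$ ends at a letter switch $s$ outside
$\{s_1,\dots,s_\ell\}$. Following the track and then the links of $s$, we get a
path from $t_i$ to $z$ that avoids the cycle. The node $t_i$ is also adjacent
to $p_i$ and $o_i$. The node $m_i$ is adjacent to $p_i$, $o_i$ and $z$. The
node $m_0$ is adjacent to $z$ and is joined to $p_i$ and $o_i$ along the cycle.
This is a subdivision of $K_{3,3}$ with sides $\{t_i,m_i,m_0\}$ and
$\{p_i,o_i,z\}$, a contradiction. So the tracks partition the positions of $w$
into pairs carrying letters $a_X^+,a_X^-$.

Suppose that two pairs with the same subscript interleave. Contract the nodes
$p_i,m_i,o_i,t_i$ of each of the four switches involved to a single node. The
cycle joins these four nodes cyclically, the two disjoint tracks supply both
diagonals, and all four nodes are adjacent to $z$. This is a $K_5$-minor of
$N$, again a contradiction. Hence $w$ is balanced. \qed

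\subsection*{Proof of Proposition~\ref{p:binary}}
We use the local variant with a different plug. Take a wheel of binary edges
with hub $h$ and rim $b_0,\dots,b_{17}$. Add three nodes, each adjacent to $h$,
$b_0$ and $b_{17}$, and let one of these three be the base. Pins and lanes are
as before. Each edge has its own label, which also records the sort and the
sign. This plug is simple and $3$-connected, and it contains $K_{3,3}$. Each
lane still has three neighbours in the plug, and the base is adjacent to no
pin.

Planarity of the cables was needed only to stay within $\GC$, which is now no
restriction. Apart from this and the number of neighbours of a lane, the shape
of the plug entered only the proof of Lemma~\ref{l:sit}. It suffices to prove
that lemma again.

Let $P$ be a plug of $\oL$. For a cable $C$, let $E_C$ be the set of edges of
$P$ that $\iota$ maps into $C$. By (O1), at most two nodes of $P$ are incident
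both to $E_C$ and to its complement in $P$. If both sets had at least two
edges, each would have a node of its own, and $P$ would have a separator of at
most two nodes. So one of the two sets has at most one edge.

Suppose that $|E_C|\le1$ for every $C$. By (O1), for each edge of $P$ the
branch sets of its two nodes contain the two ends of the cable into which it is
mapped. By (O2), the topology of $P$ is then a minor of that of the skeleton.
This is impossible, since $P$ is not planar.

Hence some $E_C$ misses at most one edge of $P$. Let $P^*$ be the plug of $C$
that carries the labels of $P$. Every node of $P$ is incident to $E_C$, so its
branch set contains the corresponding node of $P^*$. If an edge is missed, then
by (O1) the branch sets of its two nodes contain the two ends of $C$. One of
these nodes is therefore the base of $P$, and the edge is not incident to a
pin. Thus $P$ sits on $P^*$. \qed

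\end{document}
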